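# Lossless coupling compensators for linear stochastic systems: A classification of the noise laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coupling compensator certifies an approximate stochastic simulation relation by making the noises of a model and its abstraction differ by a prescribed vector with high probability. General couplings have more freedom, and we ask when this freedom yields better bounds. We consider linear models and abstractions that share their state, noise and output matrices and their noise density, with discretization errors treated as worst-case disturbances. We prove that compensators attain every achievable pair of output and probability deviations, for all such models, in exactly three cases. The noise must be scalar and unimodal, or elliptically unimodal, or two-dimensional and uniform on a convex body. No regularity of the density is assumed. In particular, among densities with three or more independent components, only Gaussians qualify. For log-concave noise in the plane, restricting to compensators multiplies the probability deviation by at most $\mathrm e$ at fixed output deviation, and this constant is sharp. For log-concave noise in dimension $d$, the factor can exceed $\sqrt{2\pi(d-1)}$.

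## 1 Introduction

Controllers for vehicles, buildings and energy networks have to meet their specifications in the presence of noise. A common route to a formal guarantee is to design the controller on an abstraction and to bound the difference between abstraction and model. An $(\epsilon,\delta)$-stochastic simulation relation (Haesaert et al., 2017) gives such a bound. It keeps the outputs within distance $\epsilon$, but may fail at each step with probability $\delta$. Both numbers reduce the satisfaction probability that can be certified for a temporal logic formula.

The achievable pairs $(\epsilon,\delta)$ depend on how the noise $w$ of the model is coupled to the noise $\hat w$ of the abstraction. Van Huijgevoort and Haesaert (2022) made this choice tractable with the *coupling compensator*, which enforces $w-\hat w=\gamma$ with high probability and uses $\gamma$ as a control input. They defined it for general noise and developed it for Gaussian noise. It has since been used in multi-layered relations (van Huijgevoort and Haesaert, 2021) and in the tool SySCoRe (van Huijgevoort et al., 2023). Coupling-based relations have also been extended to uncertain dynamics (Badings and Abate, 2025) and interconnected systems (Saharsh et al., 2026).

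A simulation relation only needs $w-\hat w$ to fall in a certain set, whereas a compensator asks it to hit one point. To our knowledge, the cited works do not examine for which noise laws this restriction is harmless. Rigidity results do exist for other couplings, such as Markovian maximal couplings of diffusions (Banerjee and Kendall, 2017), but these concern the time at which two processes meet.

This work answers the question for all noise densities. We first reduce it to a comparison on half-spaces (Section 3). In Section 4, we classify the densities for which nothing is lost, and show that for these densities controlled invariance is necessary as well as sufficient. Section 5 quantifies the loss for log-concave noise, and Section 6 applies the results to examples.

## 2 Preliminaries

We use the Euclidean norm, and $\theta$ denotes a unit vector unless stated otherwise. A convex body is a compact convex set with nonempty interior.

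**Model.** We consider a model and an abstraction on $\mathbb R^n$,
$$
\begin{aligned}
M:&\quad x^+=Ax+Bu+B_ww, && y=Cx,\\
\hat M:&\quad \hat x^+=A\hat x+\hat B\hat u+B_w\hat w+\beta, && \hat y=C\hat x,
\end{aligned}\tag{1}
$$
with initial states $x_0,\hat x_0$. The input $u$ lies in a compact convex set $\mathbb U$, and $\hat u$ lies in a compact set $\hat{\mathbb U}$. The term $\beta$ lies in a nonempty bounded set $\mathscr B$. As in van Huijgevoort and Haesaert (2022), it represents the gridding error and is treated as a worst-case disturbance. With $x_\Delta=x-\hat x$ and $\xi=w-\hat w$, the error dynamics are
$$
x_\Delta^+=Ax_\Delta+Bu-\hat B\hat u+B_w\xi-\beta. \tag{2}
$$

**Noise laws.** Each noise sequence is i.i.d. with the same Lebesgue density $f$ on $\mathbb R^d$. Densities that agree almost everywhere are identified. A scalar density is *unimodal* if it is nondecreasing up to some point and nonincreasing after it. A density is *elliptically unimodal* if
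$$
f(z)=\varphi\big((z-z_0)^\top D(z-z_0)\big)
$$
with $D\succ0$ and $\varphi$ nonincreasing. Gaussian and multivariate Student densities are examples. A *coupling* is a joint law of $(\hat w,w)$ whose two marginals have density $f$.

## 3 Optimality of the coupling: Problem statement and approach

**Problem statement.** We use the following worst-case version of the relation of Haesaert et al. (2017). For $\mathscr B=\{0\}$ it is the usual definition.

**Definition 1 (Simulation relation).** A Borel set $\mathscr R\subset\mathbb R^n\times\mathbb R^n$ is an *$(\epsilon,\delta)$-relation* if an input $u\in\mathbb U$ and a coupling can be chosen, as Borel functions of $(\hat u,\hat x,x)$, such that

1. $(\hat x_0,x_0)\in\mathscr R$;
2. $\|Cx_\Delta\|\le\epsilon$ on $\mathscr R$;
3. for all $(\hat x,x)\in\mathscr R$ and $\hat u\in\hat{\mathbb U}$, there is an event of probability at least $1-\delta$ on which $(\hat x^+,x^+)\in\mathscr R$ for every $\beta\in\mathscr B$.

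We write $\hat M\preceq_\epsilon^\delta M$ if such a relation exists.

**Definition 2 (Lossless density).** A relation is *compensator-based* if the event in item 3 can be taken to be $\{w-\hat w=\gamma\}$, with $\gamma$ a Borel function of $(\hat u,\hat x,x)$. The density $f$ is *lossless* if, for all models (1), all $\epsilon\ge0$ and all $\delta\in[0,1)$, a compensator-based $(\epsilon,\delta)$-relation exists whenever $\hat M\preceq_\epsilon^\delta M$.

**Problem 3.** Determine all lossless densities, and quantify the loss for other densities.

**A half-space approach.** The largest probability that a coupling can give to $\{\xi=\gamma\}$ is $1-T(\gamma)$, where
$$
T(\gamma)=\int\big(f(z)-f(z-\gamma)\big)_+\,dz .
$$
It is attained by the standard maximal coupling (den Hollander, 2012), which is Borel in $\gamma$. The function $T$ is continuous and even, vanishes only at $0$, and tends to $1$ at infinity. Hence, for $\delta<1$, the available compensator values form the compact set
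$$
\Gamma_\delta=\{\gamma:T(\gamma)\le\delta\}.
$$
For $t>0$, define
$$
J_\theta(t)=\inf_{\theta\cdot\gamma\ge t}T(\gamma),\qquad
Q_\theta(t)=\max_s\ \mathbb P(s-t\le\theta\cdot w\le s).
$$
The infimum is attained when it is below $1$. The function $Q_\theta$ is positive, continuous and nondecreasing, and tends to $0$ as $t\to0$. If $f$ has convex support, it increases strictly until it reaches $1$.

The value $J_\theta(t)$ is the least failure probability with which a compensator achieves $\theta\cdot\xi\ge t$. The next lemma identifies $Q_\theta(t)$ as its counterpart for general couplings. Part (a) is a case of the classical bound of Makarov and Rüschendorf (see Rüschendorf, 1982).

**Lemma 4.**

(a) *The maximum of $\mathbb P(\theta\cdot\xi\ge t)$ over all couplings is $1-Q_\theta(t)$.*

(b) *If $\theta\cdot\gamma>0$, then $T(\gamma)\ge Q_\theta(\theta\cdot\gamma)$. Equality holds if and only if, for some $s$,*
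$$
(s-\theta\cdot z)\big(f(z)-f(z-\gamma)\big)\ge0\quad\text{for almost every }z. \tag{3}
$$

Any gap between $J$ and $Q$ is visible in a stable, fully observed system.

**Lemma 5.** *Let $\delta>Q_\theta(t)$ and $0\le a<1$. There are $\epsilon>0$ and models (1) with $A=aI$, $B=0$, $B_w=C=I$ and $\mathscr B=\{0\}$ such that $\hat M\preceq_\epsilon^\delta M$, while every compensator-based $(\epsilon,\delta')$-relation has $\delta'\ge J_\theta(t)$.*

For the converse we use controlled invariance (Blanchini and Miani, 2008). Call a closed convex set $S$ an *$(\epsilon,\delta)$-invariant set* if $x_0-\hat x_0\in S$, if $\|Cx_\Delta\|\le\epsilon$ on $S$, and if for all $x_\Delta\in S$ and $\hat u\in\hat{\mathbb U}$ there are $u\in\mathbb U$ and $\gamma\in\Gamma_\delta$ with
$$
Ax_\Delta+Bu-\hat B\hat u+B_w\gamma-\mathscr B\subset S. \tag{4}
$$

**Lemma 6.** *Let $0\le\delta\le\delta'<1$ and let $\Gamma_{\delta'}$ be convex.*

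(a) *Every $(\epsilon,\delta')$-invariant set yields a compensator-based $(\epsilon,\delta')$-relation.*

(b) *Suppose that $Q_\theta(t)\le\delta$ implies $J_\theta(t)\le\delta'$ for all $\theta$ and $t$. If $\hat M\preceq_\epsilon^\delta M$, then an $(\epsilon,\delta')$-invariant set exists.*

The three lemmas are proved in Appendix A.

## 4 Noise laws with a lossless compensator

We can now state the classification.

**Theorem 7.** *For any probability density $f$ on $\mathbb R^d$, the following are equivalent.*

(i) *The density $f$ is lossless.*

(ii) *$J_\theta(t)=Q_\theta(t)$ for all $\theta$ and all $t>0$.*

(iii) *One of the following holds:*
- *$d=1$ and $f$ is unimodal;*
- *$d\ge2$ and $f$ is elliptically unimodal;*
- *$d=2$ and $f$ is uniform on a convex body.*

*In these cases $\Gamma_\delta$ is convex for every $\delta<1$.*

For instance, uniform noise on a triangle or a square is lossless, while uniform noise on a three-dimensional cube is not. A proper mixture of the uniform laws on two concentric homothetic squares is not lossless either.

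The main step is from (ii) to (iii). Letting $t\to0$ in (3) and applying a fixed-point argument shows that the level sets of $f$ are convex. In the plane this limit is not enough, because it cannot distinguish a Euclidean norm from any other norm. We therefore use (3) at finite $t$ to show that any two distinct level sets force each other to be smooth, and then to be ellipses. A uniform law escapes because it has only one level set. In higher dimensions this exception disappears, since the planar marginals of a uniform law generally have many level sets. The full proof is in Appendix B.

Theorem 7 and Lemma 6 turn the invariance test into an exact one.

**Corollary 8.** *Let $f$ be as in Theorem 7(iii) and let $\delta<1$. Then $\hat M\preceq_\epsilon^\delta M$ if and only if an $(\epsilon,\delta)$-invariant set exists.*

The same proof applies when the interface $u=\hat u$ is prescribed both in Definition 1 and in (4).

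**Corollary 9.** *Let the components of $w$ be independent. For $d\ge3$, the density is lossless if and only if it is Gaussian. For $d=2$, it is lossless if and only if it is Gaussian or uniform on a rectangle.*

Indeed, an elliptical law with independent components is invariant under each coordinate reflection about its center. Hence $D$ is diagonal, and after rescaling the coordinates the law is rotation invariant. By Maxwell's theorem, a rotation-invariant law with $d\ge2$ independent components is Gaussian. A uniform law on a planar convex body has independent components only if the body is a rectangle.

**Comparison to available results.** Van Huijgevoort and Haesaert (2022) proved that invariant sets are sufficient for Gaussian noise, and Lemma 6(a) is their argument. That elliptically unimodal densities satisfy (3) is familiar from linear discriminant analysis.

The closest converse results that we know are geometric. For a uniform law on a convex body, the limit $t\to0$ of (ii) says that the cross-section body equals the projection body. This holds for all planar bodies and, in higher dimensions, only for ellipsoids (Gardner, 2006, Chapter 8 and its notes). The latter fact rests on the shadow-boundary theorem of Blaschke and Marchaud (Marchaud, 1959). Intersections of a convex body with its translates or homothetic copies are studied by Meyer et al. (1993) and Soltan (2015). These results start from one convex set. Theorem 7 starts from an arbitrary density, derives convexity, and settles the planar case, where the first-order condition admits many more densities.

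## 5 Loss of the compensator for log-concave noise

Define the *loss factor* $\kappa(f)$ as the infimum of all $c\ge1$ with the following property: whenever $\hat M\preceq_\epsilon^\delta M$ for models (1) and $c\delta<1$, a compensator-based $(\epsilon,c\delta)$-relation exists. Lemma 5 gives
$$
\kappa(f)\ge\sup_{\theta,t}\frac{J_\theta(t)}{Q_\theta(t)}. \tag{5}
$$

**Theorem 10.**

(a) *Every log-concave density on $\mathbb R^2$ satisfies $\kappa(f)\le\mathrm e$.*

(b) *For $d\ge2$ independent standard exponential components,*
$$
\kappa(f)\ge(d-1)!\Big(\frac{\mathrm e}{d-1}\Big)^{d-1}>\sqrt{2\pi(d-1)}.
$$
*In particular, the constant in (a) is attained.*

(c) *For uniform noise on a cube, $\kappa(f)\ge1/m_d$, where $m_d$ is the maximal density of a sum of $d$ independent uniform variables on $[0,1]$.*

By the local central limit theorem, $1/m_d\sim\sqrt{\pi d/6}$. Part (a) rests on one level set of a smoothed density, taken at $1/\mathrm e$ times its maximum. The proof is in Appendix C, and Table 1 lists some values.

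| Independent components | $d=2$ | $d=3$ | $d=6$ |
|---|---|---|---|
| Gaussian | $1$ | $1$ | $1$ |
| Uniform | $1$ | $\ge4/3$ | $\ge20/11$ |
| Exponential | $\mathrm e$ | $\ge3.69$ | $\ge5.69$ |

*Table 1. The loss factor $\kappa(f)$.*

## 6 Case studies

**Car parking in 1D and 2D.** The parking examples of van Huijgevoort and Haesaert (2022) have $A=0.9I$, $B_w=C=I$, standard Gaussian noise, $\hat B=B$ and $u=\hat u$. The largest gridding error is $b=0.05$ in 1D and $b=0.1\sqrt2$ in 2D, and the initial error is at most $b$. The set $\Gamma_\delta$ is the ball whose radius $r$ satisfies $\delta=1-2\Phi(-r/2)$, with $\Phi$ the standard normal distribution function.

Let $\epsilon\ge b$. Taking the support function of (4) along the largest vector of $-\mathscr B$ gives $r\ge b-0.1\epsilon$. Under this condition, the ball of radius $\epsilon$ is invariant. By Corollary 8, the least probability deviation for this interface, over all relations and couplings of Definition 1, is
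$$
\delta^*(\epsilon)=1-2\Phi\big(-\tfrac12(b-0.1\epsilon)_+\big).
$$
After rounding, this gives $(0.05,0.018)$, $(0.2,0.012)$ and $(0.5,0)$ in 1D. In 2D it gives $(0.141,0.051)$, $(1.005,0.016)$ and $(1.414,0)$. These are the six pairs reported in that paper, which are therefore optimal in this setting.

**Three zones with bounded noise.** Let $A=0.9I_3$, $B_w=I_3$, $C=(1\ 1\ 1)$ and $B=\hat B=0$. Take $\mathscr B=[-0.05,0.05]^3$, zero initial error and $\epsilon=0.5$. Let the noise be uniform on a unit cube.

The argument of Lemma 5 shows that a compensator needs $\Gamma_\delta$ to contain a vector with $C\gamma\ge0.1$. Since $T(\gamma)=1-\prod_i(1-|\gamma_i|)_+$, the arithmetic-geometric mean inequality gives
$$
\delta\ge1-(29/30)^3>0.096.
$$
Instead, couple the scalars $Cw$ and $C\hat w$ maximally with shift $-0.2\,Cx_\Delta$, and draw the remaining coordinates from their conditional laws. This preserves $|Cx_\Delta|\le0.5$. The shift is at most $0.1$ and $Cw$ has a unimodal density bounded by $3/4$, so $\delta=0.075$ suffices.

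## 7 Conclusion and discussion

We have classified the densities for which coupling compensators attain every achievable deviation pair for the models (1). For these densities, the search over all relations and couplings reduces to a search for one convex invariant set. For every other density, some stable system admits a strictly better coupling.

The exactness allows nonlinear compensators and general convex sets, so it does not assert that linear gains and ellipsoids suffice. The loss is measured in $\delta$ at fixed $\epsilon$. We have not treated relations that exploit the dependence of $\beta$ on $\hat w$, nor model reduction with mismatched noise matrices. We have also not determined the largest loss factor among log-concave densities for $d\ge3$.

## A Proofs of Lemmas 4, 5 and 6

**Lemma 4.** (a) If $\theta\cdot\xi\ge t$ and $\theta\cdot\hat w\ge s-t$, then $\theta\cdot w\ge s$. Hence, for every $s$,
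$$
\mathbb P(\theta\cdot\xi<t)\ge\mathbb P(\theta\cdot\hat w\ge s-t)-\mathbb P(\theta\cdot w\ge s),
$$
and the failure probability is at least $Q:=Q_\theta(t)$.

Conversely, let $F$ be the continuous distribution function of $\theta\cdot w$, and let $G(p)=\sup\{s:F(s)\le p\}$. For $U$ uniform on $(0,1)$, put $\theta\cdot\hat w=G(U)$ and $\theta\cdot w=G(U+Q\bmod1)$. Draw $\hat w$ and $w$ from their conditional laws given these values. If $U<1-Q$, then $F(G(U)+t)\le U+Q$, so $G(U+Q)\ge G(U)+t$.

(b) For every $s$,
$$
\mathbb P(s-\theta\cdot\gamma\le\theta\cdot w\le s)=\int_{\theta\cdot z<s}\big(f(z)-f(z-\gamma)\big)\,dz\le T(\gamma).
$$
Equality holds exactly when (3) holds. ∎

**Lemma 5.** Choose $t'>t$ with $Q_\theta(t')<\delta$, and take the coupling of Lemma 4(a) for $t'$. As $b\to\infty$, the balls $\{\xi:\|\xi-b\theta\|\le b-t\}$ increase and cover $\{\theta\cdot\xi>t\}$. Fix $b>t$ for which the ball has probability at least $1-\delta$. Set
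$$
\hat B=b\theta,\qquad \hat{\mathbb U}=\{-1,1\},\qquad x_0=\hat x_0,\qquad \epsilon=\frac{b-t}{1-a}.
$$
Then $x_\Delta^+=ax_\Delta-b\theta\hat u+\xi$. Use the chosen coupling for $\hat u=1$, and exchange $w$ and $\hat w$ for $\hat u=-1$. This makes $\{\|x_\Delta\|\le\epsilon\}$ an $(\epsilon,\delta)$-relation.

Now take a compensator-based $(\epsilon,\delta')$-relation with $\delta'<1$. Let $m\le\epsilon$ be the supremum of $\theta\cdot x_\Delta$ on it. At a related pair with $\hat u=-1$, the compensator value lies in $\Gamma_{\delta'}$ and satisfies
$$
-\theta\cdot\gamma\ge b+a\,\theta\cdot x_\Delta-m.
$$
Along a maximizing sequence, the right side tends to $b-(1-a)m\ge t$. Since $\Gamma_{\delta'}$ is compact and symmetric, $J_\theta(t)\le\delta'$. ∎

**Lemma 6.** (a) The pairs $(u,\gamma)\in\mathbb U\times\Gamma_{\delta'}$ satisfying (4) form a nonempty compact convex set, whose graph over $S\times\hat{\mathbb U}$ is closed. Its element of least norm is therefore a Borel selection. With the maximal coupling for this $\gamma$, the set $\{x-\hat x\in S\}$ is the required relation.

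(b) Let $\mathscr R$ be an $(\epsilon,\delta)$-relation, and let $S$ be the closed convex hull of its differences $x-\hat x$. It contains the initial error, and $\|Cx_\Delta\|\le\epsilon$ on $S$. Fix a related pair, an input $\hat u$ and the associated $u$. The set
$$
K=\{\xi:Ax_\Delta+Bu-\hat B\hat u+B_w\xi-\mathscr B\subset S\}
$$
is closed and convex. It has probability at least $1-\delta$ under the given coupling.

Suppose that $K$ misses $\Gamma_{\delta'}$. Strict separation gives a half-space $\{\theta\cdot\xi\ge t\}$ that contains $K$ and misses $\Gamma_{\delta'}$. Then $t>0$ and $J_\theta(t)>\delta'$, while Lemma 4(a) gives $Q_\theta(t)\le\delta$. This contradicts the hypothesis.

Thus (4) is solvable at every difference of related states. For fixed $\hat u$, the set of $x_\Delta$ at which it is solvable is closed and convex, because $\mathbb U\times\Gamma_{\delta'}$ is compact and convex. This set therefore contains $S$. ∎

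## B Proof of Theorem 7

Lemma 4 gives $J\ge Q$, so (i) implies (ii) by Lemma 5.

### B.1 Condition (iii) implies (ii) and (i)

By Lemma 6 with $\delta'=\delta$, it suffices to prove (ii) and the convexity of $\Gamma_\delta$.

**Scalar unimodal noise.** Let $m$ be a mode. The difference $f(z)-f(z-t)$ is nonnegative for $z<m$, nonincreasing on $(m,m+t)$, and nonpositive for $z>m+t$. Hence (3) holds and $T(\gamma)=Q_1(|\gamma|)$, which gives both claims.

**Elliptically unimodal noise.** Both claims are invariant under affine changes of coordinates, so let $f$ be radial and nonincreasing. Then (3) holds for $\gamma=t\theta$ and $s=t/2$. Thus $T(\gamma)=Q_\theta(\|\gamma\|)$, and $\Gamma_\delta$ is a ball.

**Planar uniform noise.** Use $y=\theta\cdot z$ as the vertical coordinate. Write the horizontal chord of the body $L$ at height $y$ as $[l(y),m(y)]$, with $l$ convex and $m$ concave. If $t$ is at least the height of $L$, then $Q_\theta(t)=J_\theta(t)=1$. Otherwise put
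$$
D_l(y)=l(y)-l(y-t),\qquad D_m(y)=m(y)-m(y-t).
$$
On their common domain, $D_l$ is nondecreasing and $D_m$ is nonincreasing. Hence
$$
\min\{D_l(y),D_m(y)\}\le\max\{D_l(y'),D_m(y')\}\quad\text{for all }y,y'.
$$
Some number $c$ therefore lies between $D_l(y)$ and $D_m(y)$ for every $y$.

For $\gamma=(c,t)$, the chords of $L$ and $L+\gamma$ are nested at every height. So $T(\gamma)$ equals the total variation distance between the law of $\theta\cdot w$ and its shift by $t$. This law is unimodal, and thus $T(\gamma)=Q_\theta(t)$. Finally, integrating out variables preserves log-concavity (Prékopa, 1973). Hence $1-T(\gamma)=\int\min\{f(z),f(z-\gamma)\}\,dz$ is log-concave, and $\Gamma_\delta$ is convex.

### B.2 Condition (ii) makes the level sets convex

Assume (ii) for the rest of this appendix. If $Q_\theta(t)<1$, a minimizer $\gamma$ in $J_\theta(t)$ satisfies
$$
Q_\theta(t)=T(\gamma)\ge Q_\theta(\theta\cdot\gamma)\ge Q_\theta(t). \tag{B.1}
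$$
By Lemma 4(b), it satisfies (3) for some $s$.

**Step 1: Small shifts.** For nonzero $\theta,v$ and $s\in[-\infty,\infty]$, call $(\theta,v,s)$ *admissible* if, in the sense of distributions,
$$
\partial_vf\ge0\ \text{ on }\{\theta\cdot z<s\},\qquad \partial_vf\le0\ \text{ on }\{\theta\cdot z>s\}.
$$
This property is preserved under limits. It forces $s$ to be finite and $\theta\cdot v>0$. Otherwise, on almost every line parallel to $v$, the density would be monotone, or nondecreasing towards both ends, and hence zero by integrability. The admissible triples with unit $\theta$ and $v$ therefore form a compact set. So there is $c_0>0$ such that every admissible triple satisfies
$$
\theta\cdot v\ge c_0\|\theta\|\,\|v\|. \tag{B.2}
$$

Every $\theta$ occurs in an admissible triple. Indeed, as $t\to0$, the minimizers in (B.1) tend to $0$. Divide $f-f(\cdot-\gamma)$ by $\|\gamma\|$, and pass to a subsequence along which $\gamma/\|\gamma\|$ and $s$ converge.

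**Step 2: Every $v$ occurs.** For $\theta\ne0$, let $V(\theta)$ be the set of $v$ with $\theta\cdot v=1$ such that $(\theta,v,s)$ is admissible for some $s$. By Step 1, these sets are nonempty and compact, and they have a closed graph.

They are also convex. Let $(\theta,v,s)$ and $(\theta,v',s')$ be admissible with $s<s'$. Integrating over hyperplanes shows that the density of $\theta\cdot w$ is both nonincreasing and nondecreasing on $(s,s')$. In that slab, $f$ is thus nonincreasing along $v$ and has a constant marginal, so $\partial_vf=0$ there. Hence $(\theta,v,s')$ is admissible, and we may take convex combinations of $v$ and $v'$.

Fix a unit vector $v_0$, and let $P$ be the orthogonal projection onto $v_0^\perp$. For $\zeta\in v_0^\perp$ and $v\in V(v_0+\zeta)$, (B.2) gives $\|v\|\le1/c_0$. If $\|\zeta\|\ge2/c_0$, it gives $\|v\|\le1/2$. In that case $\zeta\cdot v=1-v_0\cdot v\ge1/2$, and so $\|\zeta-Pv\|\le\|\zeta\|$.

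It follows that $\zeta\mapsto\zeta-PV(v_0+\zeta)$ maps the ball of radius $3/c_0$ in $v_0^\perp$ into itself. Kakutani's fixed-point theorem yields $\zeta$ and $v\in V(v_0+\zeta)$ with $Pv=0$, that is, $v=v_0$.

**Step 3: Level bodies.** By Step 2, for every $v\ne0$ there is a hyperplane $\Pi_v$, transversal to $v$, such that $f$ is unimodal on almost every line parallel to $v$, with a mode on $\Pi_v$.

Let $\lambda>0$ be such that $\{f>\lambda\}$ has positive measure. Let $p\ne q$ be Lebesgue density points of this set, and let $z\in[p,q]$. Taking $v=q-p$ gives
$$
f(z+\eta)\ge\min\{f(p+\eta),f(q+\eta)\}\quad\text{for almost every }\eta.
$$
So $z$ is a density point too. The level set thus agrees almost everywhere with a convex set of finite positive volume, whose closure is a convex body. We call these nested bodies the *level bodies*. This already proves (iii) for $d=1$.

Two properties of the level bodies will be used. First, by unimodality and closedness:

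> **(P1)** Every chord of a level body parallel to $v$, including chords on supporting lines, meets $\Pi_v$.

Second, $f$ has convex support, so (B.1) forces $\theta\cdot\gamma=t$. Applying (3) to the level sets gives:

> **(P2)** If $t>0$ is smaller than the width of some level body in direction $\theta$, there are $\gamma$ and $s$ with $\theta\cdot\gamma=t$ such that every level body $L$ satisfies
> $$(L+\gamma)\cap\{\theta\cdot z<s\}\subset L,\qquad L\cap\{\theta\cdot z>s\}\subset L+\gamma.$$

If the hyperplane $\{\theta\cdot z=s\}$ meets the interiors of both $L$ and $L+\gamma$, then their sections on it coincide, by continuity.

### B.3 The planar case

If there is only one level body, $f$ is uniform on it. Otherwise let $L_1\subsetneq L_2$ be any two level bodies. We show that they are concentric homothetic ellipses, which gives (iii).

**Step 4: Support functions.** Let $h_1,h_2$ be their support functions. Write $h_1=o+k$ with $o$ odd and $k$ even. Then $2k$ is the width of $L_1$ and the support function of $L_1-L_1$.

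For almost every $\theta$, the four contact points $\nabla h_i(\pm\theta)$ exist. By (P1) with $v\perp\theta$, they lie on one line. Its direction is $\nabla h_1(\theta)-\nabla h_1(-\theta)=2\nabla k(\theta)$. Hence $\nabla(h_2-h_1)$ is a multiple of $\nabla k$, and by Euler's identity the multiple is $(h_2-h_1)/k$. This locally Lipschitz quotient therefore has zero gradient almost everywhere, and is constant. So
$$
h_1=o+k,\qquad h_2=o+rk\qquad\text{for some }r>1. \tag{B.3}
$$
In particular, $L_1\subset\operatorname{int}L_2$ and $L_2-L_2=r(L_1-L_1)$.

**Step 5: Strict convexity.** Apply (P2) with $t<2k(\theta)$. Then $\gamma\in L_1-L_1$. Otherwise $L_1$ and $L_1+\gamma$ would be disjoint, and (P2) would put them on opposite sides of $\{\theta\cdot z=s\}$, forcing $t\ge2k(\theta)$.

Let $t\uparrow2k(\theta)$ and pass to a limit in (3), using the $L^1$-continuity of translations. The limit of $s$ is finite, since otherwise $f=f(\cdot-\gamma)$. We obtain the inclusions of (P2) for some $\gamma\in L_1-L_1$ with $\theta\cdot\gamma=2k(\theta)$. Now $L_1$ and $L_1+\gamma$ have disjoint interiors, so $s=h_1(\theta)$.

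Consequently, the two supporting lines of $L_1$ orthogonal to $\theta$ cut chords from $L_2$ that are translates of each other by $\gamma$. Let $p(\theta)$ and $q(\theta)$ be corresponding endpoints, chosen on a consistent side, so that $\gamma=p-q$. They are continuous in $\theta$, because both lines meet $\operatorname{int}L_2$. Thus $p-q$ is a continuous selection of subgradients of $2k$, which implies
$$
k\in C^1,\qquad 2\nabla k=p-q. \tag{B.4}
$$
So $L_1-L_1$ is strictly convex. By (B.3), so are $L_1$ and $L_2$, and therefore $h_1,h_2\in C^1$.

If $L_2$ had a corner, $h_2=h_1+(r-1)k$ would be linear on a sector, and so would its convex summand $k$. By (B.4), $L_2$ would have infinitely many chords with the same vector $p-q$, since each point $p$ lies on at most two supporting lines of $L_1$. A strictly convex body has at most two such chords. Hence $\partial L_2$ is $C^1$.

**Step 6: Smoothness.** Write $\theta=(\cos\phi,\sin\phi)$, with primes on $h_i,k,p,q,\theta$ denoting derivatives in $\phi$. Suppose that $h_1$ and $\partial L_2$ are $C^j$ for some $j\ge1$. By the implicit function theorem, $p$ and $q$ are $C^j$. Then (B.4) gives $k\in C^{j+1}$ and
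$$
p'-q'=2(k+k'')\theta'.
$$

We claim that $k+k''>0$. Differentiating $\theta\cdot p=h_1$ gives $\theta\cdot p'=\theta'\cdot(\nabla h_1-p)\ne0$. If $p'=q'$, the tangents of $L_2$ at the distinct points $p$ and $q$ would thus be parallel. This would put $p-q$ on $\partial(L_2-L_2)$, whereas $p-q\in L_1-L_1$.

The radius of curvature $R=h_1+h_1''$ is a priori a nonnegative measure. It satisfies
$$
R(\phi)+R(\phi+\pi)=2(k+k''), \tag{B.5}
$$
so it is a bounded function. We next determine the ratio of the two terms on the left.

Fix $\theta$. Let $c_i(y)$ be the length of the chord of $L_i$ on $\{\theta\cdot z=y\}$, and let $[y_-,y_+]$ be the range of heights of $L_1$. By strict convexity, $c_1(y_\pm)=0$. For $t<y_+-y_-$, (P2) says that $c_1(y)-c_1(y-t)$ is nonnegative before $s$ and nonpositive after $s$. This difference is positive at $y_-+t$ and negative at $y_+$. Hence
$$
s=y_+-\eta_+,\qquad s-t=y_-+\eta_-,\qquad \eta_\pm>0,
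$$
and the chords of each $L_i$ at these two heights are translates by $\gamma$. In particular,
$$
c_i(y_+-\eta_+)=c_i(y_-+\eta_-),\qquad i=1,2. \tag{B.6}
$$
The function $c_2$ is strictly concave, and $c_2(y_+)=c_2(y_-)$ by Step 5. As $t\uparrow y_+-y_-$, (B.6) for $i=2$ therefore gives
$$
\frac{\eta_-}{\eta_+}\to\Lambda(\phi):=-\frac{\partial_yc_2(y_+)}{\partial_yc_2(y_-)}>0 .
$$
The function $\Lambda$ is $C^{j-1}$, since it is formed from the slopes of $\partial L_2$ at the four chord endpoints.

For almost every $\phi$, the support function $h_1$ is twice differentiable at $\phi$ and $\phi+\pi$. Its second-order expansions there give
$$
c_1(y_+-\eta)^2=8R(\phi)\eta+o(\eta),\qquad c_1(y_-+\eta)^2=8R(\phi+\pi)\eta+o(\eta).
$$
So (B.6) for $i=1$ yields $R(\phi)=\Lambda(\phi)R(\phi+\pi)$. With (B.5),
$$
R=\frac{2\Lambda}{1+\Lambda}(k+k'')\quad\text{almost everywhere}.
$$
The right side is positive and $C^{j-1}$. Hence $h_1$ and $h_2$ are $C^{j+1}$ with positive radii of curvature, and $\partial L_2$ is $C^{j+1}$. By induction, both bodies are smooth and positively curved.

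**Step 7: A cubic with four roots.** Fix a normal direction. Choose affine coordinates $(x,y)$ in the noise plane such that the four contact points lie on $y=0$ and their tangents are vertical. Properties (P2) and (B.3) are preserved.

Near these points, the four boundary arcs are graphs $x=X_\rho(y)$, indexed by $\rho\in\{\pm1,\pm r\}$. They are the envelopes of the lines
$$
x+\nu y=H_\rho(\nu),\qquad H_\rho(\nu)=o(1,\nu)+\rho\,k(1,\nu).
$$
Along an envelope, $y=H_\rho'(\nu)$ and $X_\rho'(y)=-\nu$. Since $H_\rho'(0)=0$ for all four indices, $k_\nu(1,0)=0$. Since $k_{\nu\nu}>0$ and the radii of curvature are positive, the four numbers $\zeta_\rho=1/H_\rho''(0)$ are finite and distinct. Differentiation gives
$$
X_\rho'(0)=0,\qquad X_\rho''(0)=-\zeta_\rho,\qquad X_\rho'''(0)=H_\rho'''(0)\zeta_\rho^3=\tau\zeta_\rho^2+\sigma\zeta_\rho^3,
$$
where, at $\nu=0$,
$$
\tau=\frac{k_{\nu\nu\nu}}{k_{\nu\nu}},\qquad \sigma=k_{\nu\nu}\,\partial_\nu\Big(\frac{o_{\nu\nu}}{k_{\nu\nu}}\Big).
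$$

Apply (P2) with $\theta=(0,1)$ and small $t$. As in Step 6, the chords at heights $s-t$ and $s$ are translates by the same vector $\gamma=(\gamma_1,t)$ for both bodies. The longest horizontal chord of $L_1$ is at height $0$, so $\bar y=s-t/2$ satisfies $|\bar y|\le t/2$. For all four indices,
$$
\frac{\gamma_1}{t}=\frac{X_\rho(\bar y+t/2)-X_\rho(\bar y-t/2)}{t}
=-\zeta_\rho\bar y+\frac{t^2}{24}X_\rho'''(0)+O(\bar y^2+t^3).
$$
Comparing two indices shows that $\bar y=O(t^2)$. Divide by $t^2$ and let $t\to0$ along a suitable subsequence. We obtain constants $a_0,a_1$ such that
$$
\sigma\zeta^3+\tau\zeta^2+a_1\zeta+a_0
$$
vanishes at the four distinct points $\zeta_\rho$. Hence $\sigma=\tau=0$, for every normal direction.

By homogeneity, $\nabla^2o=\psi\,\nabla^2k$ for an odd function $\psi$ of the direction, which does not depend on the coordinates. The identity $\sigma=0$ says that $\psi$ is constant, so $\psi=0$ and $o$ is linear.

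Next, $\tau=0$ and $k_\nu=0$ give $(k^2)_{\nu\nu\nu}=0$. The third derivative of the 2-homogeneous function $k^2$ also vanishes whenever one of its arguments is radial. It therefore vanishes entirely, and $k^2$ is a positive definite quadratic form. By (B.3), $L_1$ and $L_2$ are concentric homothetic ellipses.

### B.4 Higher dimensions

Let $d\ge3$, and let $L$ be a level body with support function $o+k$, split into odd and even parts. By (P2) and Lemma 4(b), the uniform law on $L$ satisfies (ii). So does its marginal on any two-dimensional subspace $E$, as one sees by integrating (3) over $E^\perp$ for $\theta\in E$.

Suppose that $E$ contains a direction in which $L$ has a single contact point. The caps of $L$ in this direction shrink to that point, so the marginal takes arbitrarily small positive values on sets of positive measure. It is therefore not uniform. By Section B.3 its support, the projection of $L$, is an ellipse.

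Thus $o$ is additive on $E$, and $k^2$ satisfies the parallelogram law on $E$. Directions with a single contact point are dense, so both identities hold on $\mathbb R^d$ by continuity. Hence $o$ is linear and $k^2$ is a quadratic form, that is, $L$ is an ellipsoid.

Write $L=\{z:(z-z_0)^\top D(z-z_0)\le1\}$. Applying (P1) to the tangent lines parallel to $v$ gives
$$
\Pi_v=\{z:v^\top D(z-z_0)=0\}.
$$
These hyperplanes do not depend on the level body. They determine $z_0$, and they determine $D$ up to a scalar. All level bodies are therefore concentric and homothetic, and $f$ is elliptically unimodal. ∎

## C Proof of Theorem 10

**Upper bound in the plane.** Take $f$ upper semicontinuous. The sets $\Gamma_\delta$ are convex by Prékopa's theorem, as in Section B.1. By Lemma 6, it suffices to show that $Q_\theta(t)\le\delta<1/\mathrm e$ implies $J_\theta(t)\le\mathrm e\delta$.

For $\gamma$ on the closed curve $\partial\Gamma_{\mathrm e\delta}$, define the log-concave density
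$$
g(z)=\int_0^1f(z-\alpha\gamma)\,d\alpha,\qquad\text{so that}\qquad \partial_\gamma g=f-f(\cdot-\gamma).
$$
Let $g^*=\max g$, let $G_r=\{g\ge g^*\mathrm e^{-r}\}$, and put
$$
W(r)=\max_{p,q\in G_r}\det(p-q,\gamma).
$$
By log-concavity, $W$ is concave and $g$ is unimodal on lines. Integrating along lines parallel to $\gamma$ and applying Jensen's inequality gives
$$
\mathrm e\delta=T(\gamma)=\tfrac12\|\partial_\gamma g\|_1=g^*\int_0^\infty\mathrm e^{-r}W(r)\,dr\le g^*W(1). \tag{C.1}
$$

As $p,q$ range over the maximizers for $W(1)$, the values $\theta\cdot(p-q)$ form a compact interval $I(\gamma)$. The density $g$ depends continuously on $\gamma$ in $L^1$. For log-concave densities, this implies continuity of the maximum and Hausdorff continuity of the level sets below it. So $I$ is upper semicontinuous. At the two points of the curve with $\gamma\perp\theta$, the interval $I(\gamma)$ is strictly positive and strictly negative, respectively. By connectedness, $0\in I(\gamma)$ for some $\gamma$.

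For this $\gamma$, a maximizing segment $[q,p]\subset G_1$ is orthogonal to $\theta$, and $W(1)=\|p-q\|\,|\theta\cdot\gamma|>0$. The integral of $g$ over the line through this segment is at least $\|p-q\|g^*/\mathrm e$. By the definition of $g$, it is at most $Q_\theta(|\theta\cdot\gamma|)/|\theta\cdot\gamma|$. With (C.1),
$$
Q_\theta(|\theta\cdot\gamma|)\ge g^*W(1)/\mathrm e\ge\delta\ge Q_\theta(t).
$$
Since $Q_\theta$ increases strictly below $1$, we get $|\theta\cdot\gamma|\ge t$. As $T$ is even, $J_\theta(t)\le T(\gamma)=\mathrm e\delta$.

**Lower bounds.** Take $\theta=(1,\dots,1)/\sqrt d$ and $t=s/\sqrt d$, so that the half-space is $\sum_i\gamma_i\ge s$. For exponential components and for the unit cube, respectively, such a shift satisfies
$$
1-T(\gamma)=\exp\Big(-\sum_i(\gamma_i)_+\Big)\le\mathrm e^{-s},\qquad
1-T(\gamma)=\prod_i(1-|\gamma_i|)_+\le\mathrm e^{-s}.
$$
In both cases $J_\theta(t)\ge1-\mathrm e^{-s}$. Moreover, $Q_\theta(t)\le ms$, where $m$ is the maximal density of $\sum_iw_i$. Letting $s\to0$ in (5) gives $\kappa(f)\ge1/m$.

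For the cube, $m=m_d$. For exponential components the sum has a gamma law, and
$$
m=\frac{(d-1)^{d-1}\mathrm e^{-(d-1)}}{(d-1)!}.
$$
Stirling's lower bound gives $1/m>\sqrt{2\pi(d-1)}$, and $1/m=\mathrm e$ for $d=2$. ∎
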